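# EQUILIBRIA NEAR A CONTINUUM OF STEADY STATES IN EXCHANGE ECONOMIES WITH INCOMPLETE MARKETS: THE LINEAR APPROXIMATION AND THE LONG RUN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Infinite horizon exchange economies with one good, incomplete markets and no explicit borrowing limits are studied. The agents share a discount factor and a constant relative risk aversion $\gamma$. The shocks are small and follow a finite Markov chain with positive transition probabilities. Without shocks the steady states form a continuum. Suppose that there are two agents, or that $\gamma$ is moderate, or that a perpetual asset is traded. Under a rank condition on returns it is proved that, away from zero consumption, every equilibrium with bounded prices obeys the linear approximation and has portfolios close to the zero-order portfolios of Devereux and Sutherland. On a slow time scale the consumption shares converge to an explicit diffusion. Under two further hypotheses their long-run distribution converges to its invariant law. For two agents who face only idiosyncratic risk and trade only a bond, this law is $\mathrm{Beta}(\gamma+2,\gamma+2)$, whatever the discount factor, the incomes and the initial wealth.

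*2020 Mathematics Subject Classification.* Primary 91B51, 91B50; Secondary 60F17, 93E20.

*Key words and phrases.* Infinite horizon; incomplete markets; unit root; zero-order portfolio; diffusion limit.

## 1. INTRODUCTION

Dynamic macroeconomic models are usually solved by expansion at a steady state. For optimal control problems this practice was justified by Brunovský and Zákopčan [4]. Their hypotheses make the steady state isolated and give it the saddle point property of [3], and they name symmetry and semidefinite Hessians as ways in which a model may violate them. The stochastic theory of [8] also starts from a stable steady state.

In one of the main fields of application no such steady state exists. If several households or countries have the same discount factor, every solvent distribution of wealth is stationary. The linearized system then has unit roots, and the portfolios at which one should linearize are undetermined. In practice portfolios are selected by the rule of Devereux and Sutherland [6] and Tille and van Wincoop [22]. The unit root is removed by changing the model [21] or by expanding at a "risky steady state" [5]. We ask what the exact equilibria do when the shocks are small.

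The economy is as follows. Let $s_t$ be a Markov chain on a finite set $S$, with transition probabilities $P(s,s')>0$ and stationary distribution $\nu$. A history $(s_0,\dots,s_t)$ is called a *node*. Agent $i=1,\dots,I$, where $I\ge2$, receives

$$e^i_t=\bar e_i+\sigma y_i(s_t),\qquad \bar e_i>0,\quad \sum_i\bar e_i=1, \tag{1}$$

with $\sigma>0$ small. Put $y=\sum_iy_i$ and $Y_t=1+\sigma y(s_t)$. Assets $j=0,\dots,J$ are in zero net supply and have prices $q^j_t$. Asset $j$ is either *one-period* or *perpetual*, with payoff

$$Z^j_t=1+\sigma d_j(s_t)\qquad\text{or}\qquad Z^j_t=1+\sigma d_j(s_t)+q^j_t, \tag{2}$$

respectively. Asset $0$, the *bond*, is one-period with $d_0=0$. Given the initial wealth $w^i_0$, agent $i$ chooses at each node a consumption $c^i_t>0$ and a portfolio $\theta^i_t$ subject to

$$c^i_t+q_t\cdot\theta^i_t=e^i_t+w^i_t,\qquad w^i_{t+1}=\theta^i_t\cdot Z_{t+1}, \tag{3}$$

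so as to maximize

$$E\sum_{t=0}^\infty\beta^tu(c^i_t),\qquad u'(c)=c^{-\gamma},\quad \gamma>0,\quad 0<\beta<1. \tag{4}$$

A plan is *feasible* if (4) converges absolutely and wealth is bounded from below over all nodes. No particular bound is prescribed (cf. [17]). An *equilibrium* consists of initial wealths with zero sum, a bounded price process, and optimal plans with $\sum_i\theta^i_t=0$. Boundedness of prices excludes bubbles. The *shares* $x^i_t=c^i_t/Y_t$ form a point $x_t$ of the open simplex $X$. Equilibria are not assumed to be unique or Markov.

Our results concern every equilibrium. They require a rank condition on returns and at least one of the following: $I=2$; $\gamma(1-\bar e_i)<1$ for all $i$; some asset is perpetual.

1. While the shares lie in a compact subset of $X$, the linear approximation holds with error $O(\sigma^2)$, and the portfolio rule of [6], [22] holds with error $O(\sigma)$ (Theorem 4.1).
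2. On the time scale $\sigma^{-2}$ the shares converge to an explicit diffusion on $X$ (Theorem 5.1).
3. Suppose that this diffusion is nondegenerate and, if only the alternative $I=2$ holds, that the bond is the only asset. Then the long-run distribution of the shares converges to the invariant law of the diffusion (Theorem 5.2). In particular, it does not concentrate at any steady state. For two agents the law is found in closed form (Corollary 5.1).

Small-risk limits of portfolios go back to Samuelson [20]. Judd and Guu [9] justified them in a static market by a bifurcation argument. For infinite horizon economies the rule of [6], [22] has been derived formally and tested numerically [19], and we know of no proof. Bhandari et al. [2] used small-risk expansions to approximate the ergodic moments of public debt in a planning problem. Rigorous results on exact equilibria include the limit $\beta\to1$ in [16] and the qualitative description of long-run consumption in [1]. Diffusions on a manifold of rest points are well understood when the equation of motion is given [11].

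Here no equation of motion is given, and an equilibrium which is Markov in wealth need not exist [14]. Moreover, consumption risk moves the interest rate, and movements of the interest rate create consumption risk. The main difficulty is to show that this loop cannot sustain itself.

Section 2 derives the conditions satisfied by all equilibria. Section 3 shows that the shares move by steps of order $\sigma$. Section 4 justifies the linear approximation, and Section 5 treats long horizons. Section 6 discusses the scope of the results.

## 2. THE NECESSARY CONDITIONS OF OPTIMALITY AND THE STEADY STATES

For $\sigma=0$ every $\bar x\in X$ gives a steady state. It has $c^i=\bar x_i$, $(1-\beta)w^i=\bar x_i-\bar e_i$, and all assets earn the return $1/\beta$.

For a function $f$ on $S$ put $\hat f=(1-\beta)\sum_{k\ge0}\beta^kP^kf$. For $j\ge1$ let

$$r_j=d_j\ \text{ (one-period asset)},\qquad r_j=\hat d_j+\gamma(y-\hat y)\ \text{ (perpetual asset)}. \tag{5}$$

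These will be the first order terms of the payoffs. We assume throughout

**Q1:** The functions $1,r_1,\dots,r_J$ on $S$ are linearly independent.

From now on $\sigma$ is sufficiently small. The positive constants $C,\kappa$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $\sigma$, the initial wealth, the equilibrium or the node.

At a node of date $t$ write $M^i_k=(x^i_{t+k}/x^i_t)^{-\gamma}$. If $F_k$ is known at date $t+k$, write

$$\langle F\rangle=(1-\beta)\sum_{k\ge0}\beta^kE_tF_k .$$

**Proposition 2.1.** *In every equilibrium, for all $i$ and $j$,*

$$q^j_t=\beta E_t\big[(c^i_{t+1}/c^i_t)^{-\gamma}Z^j_{t+1}\big]. \tag{6}$$

*Moreover, $\langle M^i\rangle<\infty$ and*

$$(1-\beta)Y_t^{-\gamma}w^i_t=\big\langle M^i\,(Y^{1-\gamma}x^i-Y^{-\gamma}e^i)\big\rangle. \tag{7}$$

*For a perpetual asset,*

$$(1-\beta)Y_t^{-\gamma}Z^j_t=\big\langle M^iY^{-\gamma}(1+\sigma d_j)\big\rangle. \tag{8}$$

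*Proof.* Varying the portfolio at one node gives (6).

Next, as in [10], multiply all portfolios of agent $i$ by $1-\epsilon$. This changes $c_0$ by $\epsilon q_0\cdot\theta_0$ and replaces $c_t$ by $c_t+\epsilon(e_t-c_t)$ for $t\ge1$. By concavity, the difference quotients of $u$ for $t\ge1$ are at least $u(e_t)-u(c_t)$, which is bounded below because $c_t\le Y_t$. Optimality and Fatou's lemma give $E\sum\beta^tu'(c_t)(e_t-c_t)<\infty$. Since $u'(c_t)(e_t-c_t)\ge\kappa u'(c_t)-C$, we obtain $E\sum\beta^tu'(c_t)<\infty$.

Wealths are bounded below and sum to zero, so they are bounded. Prices are bounded too. Iterating (3) and (6) therefore leaves no remainder, and (7), (8) follow. $\square$

Denote $A_i=\langle M^i\rangle$ and $B_i=\langle (M^i)^p\rangle$, where $p=1-1/\gamma$. Then $x^i_tB_i=\langle M^ix^i\rangle\le A_i$, and (7) gives

$$(1-\beta)w^i_t=x^i_tB_i-\bar e_iA_i+O(\sigma A_i). \tag{9}$$

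**Proposition 2.2.** *There are $\kappa_0\in(0,1)$ and $\beta_1\in(\beta,1)$ such that at every node*

$$A_i\le C,\qquad |w^i_t|\le C,\qquad x^i_{t+1}\ge\kappa_0x^i_t,\qquad \beta^kE_tM^i_k\le C\beta_1^k .$$

*Proof.* Distinguishing whether or not $x^i_{t+k}\le\bar e_i/2$, we get $M^i_kx^i_{t+k}\le\frac12\bar e_iM^i_k+C(x^i_t)^\gamma$. By (9),

$$(1-\beta)w^i_t\le-\tfrac14\bar e_iA_i+C(x^i_t)^\gamma. \tag{10}$$

Summing over $i$ bounds $A_i$, and then (9) bounds $w^i_t$. As the transition probabilities are positive, $M^i_1\le C$, which is the third inequality.

Finally, let $T_k=(1-\beta)\sum_{l\ge k}\beta^lE_tM^i_l$. The bound on $A_i$ at date $t+k$ gives $T_k\le C\beta^kE_tM^i_k\le C'(T_k-T_{k+1})$. Hence $T_k$ decreases geometrically. $\square$

When a node is fixed we drop $t$, write agents' indices as subscripts, and mark values at the successor nodes by a prime. Put

$$\Delta x_i=x_i'-x_i,\qquad g_i=x_i'/x_i,\qquad m_i=g_i^{-\gamma},\qquad \varphi(g)=g^{-\gamma}-1+\gamma(g-1)\ge0 .$$

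For $g\ge\kappa_0$ one has

$$|1-g^{-\gamma}|\asymp\min(1,|g-1|),\qquad \varphi(g)\asymp(1-g^{-\gamma})(g-1). \tag{11}$$

Let $\tilde E$ denote expectation over the successors, with probabilities proportional to $P(s,s')(Y')^{-\gamma}$. These probabilities equal $P(s,s')(1+O(\sigma))$. A linear combination $z$ of the next period's asset payoffs is called *traded*. By (6), its price is $q^*\tilde E[m_iz]$, where

$$q^*=\beta E(Y'/Y)^{-\gamma}=\beta+O(\sigma)$$

is the bond price under complete markets. Thus $\tilde E[m_iz]$ does not depend on $i$.

Define $\pi$ by $\tilde Em_i=1+\pi$, so that $q^0=q^*(1+\pi)$. Since $\sum x_ig_i=1$, we have $\sum x_im_i=1+\sum x_i\varphi(g_i)$. Consequently,

$$\pi=\sum_ix_i\tilde E\varphi(g_i)\asymp\sum_i\tilde E[(1-m_i)\Delta x_i], \tag{12}$$

$$\gamma\tilde E\Delta x_i=x_i\big(\tilde E\varphi(g_i)-\pi\big)=O(\pi), \tag{13}$$

$$|\tilde E[(1-m_i)z]|\le\pi\max|z|\qquad\text{for traded }z. \tag{14}$$

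In particular $\pi\ge0$. This is the precautionary effect on the interest rate, which is also exploited in [16].

The next proposition uses the truncation argument of [17]. We include it because $u$ may be unbounded below.

**Proposition 2.3.** *If all assets are one-period and $w_0=0$, an equilibrium exists.*

*Proof.* The economy truncated at a finite date has an equilibrium, since its assets last one period and pay in the good [18]. Consumption is positive because $u'(0+)=\infty$. Relations (7), (9), (10) hold with truncated sums, and so do the first three bounds of Proposition 2.2. As $A_i\ge1-\beta$ and $w_0=0$, (10) bounds $x^i_0$ from below.

At each node, therefore, consumption stays away from zero uniformly in the horizon. Wealth and prices are uniformly bounded, and by Q1 so are the portfolios for fixed $\sigma$. A diagonal subsequence converges to plans and prices which clear the markets and satisfy (3), (6). By Fatou's lemma $E\sum\beta^tu'(c_t)<\infty$, so these plans are feasible.

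For any other feasible plan $(\tilde c,\tilde w)$, concavity, (3) and (6) give

$$E\sum_{t<T}\beta^t\big(u(\tilde c_t)-u(c_t)\big)\le\beta^TE\big[u'(c_T)(w_T-\tilde w_T)\big].$$

The upper limit of the right-hand side is nonpositive, which proves optimality. $\square$

## 3. THE SIZE OF THE FLUCTUATIONS

From now on we assume

**Q2:** At least one of the following holds:

(a) $\gamma(1-\bar e_i)<1$ for all $i$;

(b) some asset is perpetual;

(c) $I=2$.

Note that (a) holds whenever $\gamma\le1$. Close to the boundary of $X$ we need a slightly stronger hypothesis, which is assumed only where stated.

**Q2′:** Either (a) or (b) holds, or $I=2$ and $J=0$.

At a node denote

$$\underline x=\min_ix_i,\qquad \delta=\max_{i,s'}|\Delta x_i|,\qquad \eta_i=x_i-\bar e_i-(1-\beta)w_i .$$

The numbers $\eta_i$ measure the distance from the steady states. They are bounded and sum to zero.

**Lemma 3.1.** *If $|\eta_i'|\le K\sigma$ for all $i$ at all successors of a node, then $\delta\le C\sigma$ at that node, with $C$ depending on $K$.*

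*Proof.* The payoffs $z_i=\Delta x_i-\eta'_i=\bar e_i-x_i+(1-\beta)w_i'$ are traded and sum to zero. Hence

$$\sum_i\tilde E[(1-m_i)z_i]=\tilde E\Big[(1-m_1)\sum_iz_i\Big]=0,$$

and (12) gives $\pi\le C\sigma$.

Fix $i$, and put $\delta_i=\max_{s'}|\Delta x_i|$ and $n=\min(1,\delta_i/x_i)\ge\delta_i$. Apply (14) to $z_i$. Since $(1-m_i)\Delta x_i\ge0$, (11) yields

$$\kappa n\delta_i\le\tilde E[(1-m_i)\Delta x_i]\le C\sigma n+C\sigma(\delta_i+\sigma).$$

If $\delta_i\ge\sigma$, the right-hand side is at most $C\sigma n$, and so $\delta_i\le C\sigma$. $\square$

**Proposition 3.1.** *There is a constant $C_1$ such that $\delta\le C_1\sigma$ at every node with $\underline x\ge\sigma$. Under Q2′ this holds at every node.*

*Proof.* Since $\pi\ge0$, we have $Em_i\ge1-C\sigma$ at all nodes. Together with (9) this gives

$$A_i\ge1-C\sigma,\qquad \eta_i=\bar e_i(A_i-1)-x_i(B_i-1)+O(\sigma). \tag{15}$$

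If $\gamma>1$, then $0<p<1$, so $B_i-1\le p(A_i-1)$ by concavity. Thus

$$\eta_i\ge(\bar e_i-px_i)(A_i-1)-C\sigma\qquad(\gamma>1). \tag{16}$$

*Cases (a) and (b).* We first show that $A_i=1+O(\sigma)$.

If $\gamma\le1$, Jensen's inequality gives $\sum x_iB_i\le1$. Summing (15), we get $\sum\bar e_i(A_i-1)\le C\sigma$, which suffices in view of the lower bound on $A_i$.

If $\gamma>1$, summing (16) gives $\sum(\bar e_i-px_i)(A_i-1)\le C\sigma$. Under (a) each coefficient is at least $\bar e_i-p>0$. Under (b) the numbers $A_i$ agree up to $O(\sigma)$ by (8), and the coefficients sum to $1-p>0$. In both cases $A_i=1+O(\sigma)$.

Comparing the behaviour at $0$, $1$ and $\infty$ shows that

$$|g^{1-\gamma}-1-p(g^{-\gamma}-1)|\le C\varphi(g)\qquad\text{for all }g>0 .$$

Apply this to $g=x^i_{t+k}/x^i_t$, and note that $\sum_ix_i\langle\varphi(x^i_{t+k}/x^i_t)\rangle=\sum_ix_i(A_i-1)=O(\sigma)$. It follows that $x_i(B_i-1)=O(\sigma)$. By (15), $\eta_i=O(\sigma)$ at every node, and Lemma 3.1 applies.

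*Case (c).* We may assume $\gamma>1$. Write $x=x_1$, $\bar e=\bar e_1$ and $\eta=\eta_1=-\eta_2$. By (15) and (16), applied to both agents,

$$\eta\ge-C_0\sigma\ \text{ if }x\le\bar e,\qquad \eta\le C_0\sigma\ \text{ if }x\ge\bar e . \tag{17}$$

We need an upper bound on $\eta$ for $x<\bar e$. To obtain it we price the agent's portfolio by an extrapolation of the two agents' kernels,

$$m=m_2+\lambda(m_2-m_1),\qquad\lambda>0 .$$

This kernel may take negative values. However, $\tilde E[mz]=\tilde E[m_1z]$ for traded $z$, and in particular $\tilde Em=1+\pi$. The budget equation (3) therefore reads

$$\eta=\beta\tilde E[m\eta']-\beta\tilde E[m\Delta x]-\beta\pi(x-\bar e)+O(\sigma).$$

By (13), $\tilde E[m_2\Delta x]\ge\tilde E\Delta x\ge-C\pi$. By (12), $\tilde E[(m_2-m_1)\Delta x]\ge\kappa\pi$. So we can fix $\lambda$, independently of $\sigma$, and enlarge $C_0$ so that

$$\eta\le\beta\tilde E[m\eta']-\pi+C_0\sigma .$$

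Put $K=C_0/(1-\beta)$ and $\xi=\eta-K\sigma$. For small $\sigma$ we obtain

$$\xi\le\beta\tilde E[m\xi']-\pi/2. \tag{18}$$

Let $x\le\bar e$, and consider a successor at which $m<0$. There $m_1/m_2>1+1/\lambda$, so $x'<x$. By (17), $\xi'\ge-2K\sigma$, and hence $m\xi'\le C\sigma$. Furthermore, $|g_2-1|\le C|g_1-1|$ because $x\le\bar e$. The lower bound on $m_1/m_2$ thus forces $|g_1-1|\ge\kappa$, and (12) gives $\pi\ge\kappa x$.

Consequently there is a constant $N$ such that, for $x\ge N\sigma$, the term $-\pi/2$ in (18) absorbs the contribution of all successors with $m<0$. Denoting positive parts by the subscript $+$, we have

$$\xi_+\le\beta\tilde E[m_+\xi'_+]+C\sigma\,\mathbf 1_{\{x<N\sigma\}}. \tag{19}$$

This also holds for $x\ge\bar e$, where $\xi_+=0$ by (17).

Consider the increasing function $F(x)=x^{\lambda\gamma}(1-x)^{-(\lambda+1)\gamma}$. By convexity of $\tau\mapsto\tau^{-\lambda}$,

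$$F(x')/F(x)=m_2(m_1/m_2)^{-\lambda}\ge m_+ .$$

The process $\Psi=F(x)\xi_+$ is bounded, because it vanishes for $x\ge\bar e$. By (19),

$$\sup\Psi\le\beta\sup\Psi+C\sigma F(N\sigma),$$

where the supremum is taken over all nodes. Since $F(N\sigma)\le CF(\kappa_0\sigma)$, we conclude that

$$\eta\le C\sigma\qquad\text{whenever }x\ge\kappa_0\sigma. \tag{20}$$

Exchanging the agents gives $\eta\ge-C\sigma$ whenever $1-x\ge\kappa_0\sigma$. If $\underline x\ge\sigma$, both bounds hold at all successors by Proposition 2.2, and Lemma 3.1 applies.

Finally, let $J=0$ and, say, $x<\sigma$. Then $z=\bar e+(1-\beta)w_1'$ is the same at all successors. Since $\tilde Em_1\ge1$, some successor has $x'\le x$, and (17) at that successor gives $z\le(1+C_0)\sigma$. By (20), every successor has either $x'<\sigma$ or $x'\le z+C\sigma$. Hence $\delta\le C\sigma$. $\square$

## 4. THE LINEAR APPROXIMATION

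For $x$ in the closure of $X$ define the following functions on $S$:

$$h_i(x,\cdot)=\hat y_i-x_i\hat y+\gamma(x_i-\bar e_i)(\hat y-y). \tag{21}$$

Given $s$, regress $h_i(x,\cdot)$ on $1,r_1,\dots,r_J$ under the probabilities $P(s,\cdot)$:

$$h_i(x,s')=\alpha_{i0}(x,s)+\sum_{j=1}^J\alpha_{ij}(x,s)r_j(s')+\zeta_i(x,s,s'). \tag{22}$$

Here the residual $\zeta_i$ is orthogonal to $1,r_1,\dots,r_J$. All these quantities are affine in $x$, and $\sum_i\zeta_i=0$.

Let $\bar Z_j=1$ for a one-period asset and $\bar Z_j=1/(1-\beta)$ for a perpetual one. The *zero-order portfolio* is

$$\bar\theta_{ij}(x,s)=-\frac{\alpha_{ij}(x,s)}{(1-\beta)\bar Z_j},\qquad j=1,\dots,J. \tag{23}$$

It makes the first order innovations of relative consumption uncorrelated with the first order excess returns. This is the condition imposed in [6], [22].

We first estimate the error of linearization in terms of the future volatility of the shares. At each node put

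$$v=\max_{i,s'}\min(1,|g_i-1|),\qquad \omega=(\sigma+\delta)v .$$

Then $\delta\le v$, and $\pi\le C\omega$ by (11), (12). Let $v_{t,k}$ and $\omega_{t,k}$ be the maxima of $v$ and $\omega$ over the nodes lying $k$ steps after the given node. Denote

$$\varepsilon_t=\sigma+\sigma^{-1}\sum_{k\ge0}\beta_1^k\omega_{t,k}.$$

Note that $\varepsilon_{t+1}\le\varepsilon_t/\beta_1$.

**Proposition 4.1.** *At every node,*

$$x^i_t=\bar e_i+(1-\beta)w^i_t+\sigma h_i(x_t,s_t)+O(\sigma\varepsilon_t). \tag{24}$$

*If $\delta_t\le C_1\sigma$, then*

$$x^i_{t+1}-x^i_t=\sigma\zeta_i(x_t,s_t,s_{t+1})+O(\sigma\varepsilon_t). \tag{25}$$

*If in addition $\varepsilon_t$ is below a sufficiently small constant, then*

$$\theta^{ij}_t=\bar\theta_{ij}(x_t,s_t)+O(\varepsilon_t),\qquad j=1,\dots,J. \tag{26}$$

*Proof.* By (11), both $m_i-1$ and $m_ix_i'-x_i$ are $O(v)$. By (12) and (13), their $\tilde E$-expectations are $O(\omega)$. Passing from $\tilde E$ to $E$ adds only $O(\sigma v)$. Telescoping, we obtain

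$$|E_tM^i_k-1|+|E_t[M^i_kx^i_{t+k}]-x^i_t|\le CR_k,$$

$$\sigma E_t|M^i_k-1|+\sigma E_t|M^i_kx^i_{t+k}-x^i_t|\le CR_k,$$

where $R_k=\sum_{l<k}\omega_{t,l}E_tM^i_l$. By Proposition 2.2, $\sum_k\beta^kR_k\le C\sigma\varepsilon_t$. Hence, for any process of the form $F_k=1+\sigma f(s_{t+k})+O(\sigma^2)$,

$$\langle M^iF\rangle=1+\sigma\hat f(s_t)+O(\sigma\varepsilon_t),\qquad \langle M^ix^iF\rangle=x^i_t\big(1+\sigma\hat f(s_t)\big)+O(\sigma\varepsilon_t).$$

Substitution into (7) gives

$$(1-\beta)Y^{-\gamma}w_i=x_i\big(1+\sigma(1-\gamma)\hat y\big)-\bar e_i-\sigma(\hat y_i-\gamma\bar e_i\hat y)+O(\sigma\varepsilon_t).$$

Multiplying by $Y^\gamma$ we get (24). Substitution into (8) shows that for every $j\ge1$

$$Z^j_{t+1}=\bar Z_j(1+\sigma\tilde r_j),\qquad \tilde r_j=r_j(s_{t+1})+O(\varepsilon_t).$$

For one-period assets this is trivial. The payoffs $\tilde r_j$ are traded.

Now let $\delta_t\le C_1\sigma$. Then $\Delta x_i/\sigma$ is bounded, so (25) needs proof only for small $\varepsilon_t$. Put $\vartheta_j=(1-\beta)\bar Z_j\theta^{ij}_t$ for $j\ge1$. Applying (24) at the successors, we find a number $\vartheta_0$ such that

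$$\Delta x_i/\sigma=h_i(x_t,\cdot)+\vartheta_0+\sum_{j\ge1}\vartheta_j\tilde r_j+O(\varepsilon_t). \tag{27}$$

By Q1, the functions $1,\tilde r_1,\dots,\tilde r_J$ are uniformly independent for small $\varepsilon_t$. So all $\vartheta_j$ are bounded, and $\tilde r_j$ may be replaced by $r_j$ in (27).

For $z\in\{1,\tilde r_1,\dots,\tilde r_J\}$, (12) and (14) give

$$\gamma\tilde E[\Delta x_i\,z]=x_i\tilde E[(1-m_i)z]+x_i\tilde E[\varphi(g_i)z]=O(\pi)=O(\sigma\varepsilon_t).$$

Thus the projection of $\Delta x_i/\sigma$ onto the span of $1,r_1,\dots,r_J$ in $L^2(P(s_t,\cdot))$ is $O(\varepsilon_t)$. Comparing (27) with (22) yields (25) and (26). $\square$

Let $E_s$ denote expectation over $s'$ under $P(s,\cdot)$, and put

$$a_{ik}(x,s)=E_s[\zeta_i\zeta_k],\qquad \Phi(x,s)=\frac{\gamma(\gamma+1)}2\sum_k\frac{a_{kk}(x,s)}{x_k}, \tag{28}$$

$$b_i(x,s)=\frac{\gamma+1}2\,\frac{a_{ii}(x,s)}{x_i}-\frac{x_i}\gamma\Phi(x,s)+\gamma E_s[\zeta_i\,y(s')]. \tag{29}$$

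**Theorem 4.1.** *Assume Q1 and Q2, and let $X_0\subset X$ be compact. For sufficiently small $\sigma$, in every equilibrium and at every node with $x_t\in X_0$, relations (24)–(26) hold with $\varepsilon_t$ replaced by $\sigma$. Moreover,*

$$\pi_t=\sigma^2\Phi(x_t,s_t)+O(\sigma^3),\qquad E_t[x^i_{t+1}-x^i_t]=\sigma^2b_i(x_t,s_t)+O(\sigma^3). \tag{30}$$

*The constants depend on $X_0$, but not on the equilibrium.*

*Proof.* By Proposition 3.1, all shares remain above $\underline x_t/2$ during the next $\underline x_t/(2C_1\sigma)$ steps. At those nodes $v\le C\sigma$ and $\omega\le C\sigma^2$. At all later nodes $\omega\le2$, so their contribution to $\varepsilon_t$ is exponentially small in $1/\sigma$. Hence $\varepsilon_t\le C\sigma$, and Proposition 4.1 applies.

By (25),

$$x_i\varphi(g_i)=\tfrac12\gamma(\gamma+1)\sigma^2\zeta_i^2/x_i+O(\sigma^3).$$

Together with (12) this gives the first formula in (30). The second follows from (13), since

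$$E\Delta x_i=\tilde E\Delta x_i+\gamma\sigma^2E_s[\zeta_i\,y(s')]+O(\sigma^3).\qquad\square$$

## 5. THE FULL PROBLEM

Over $\sigma^{-2}$ periods the small steps (25) add up to a motion across the whole set of steady states. For a function $G(x,s)$ write $\bar G(x)=\sum_s\nu(s)G(x,s)$. On $X$ define

$$L=\frac12\sum_{i,k}\bar a_{ik}(x)\,\partial_i\partial_k+\sum_i\bar b_i(x)\,\partial_i . \tag{31}$$

This operator is tangent to the simplex. Since $\zeta$ is affine in $x$, it generates a stochastic differential equation with smooth coefficients on $X$. Its martingale problem therefore has a unique solution up to the exit from any compact set.

Let $H(x)=-\sum_i\log x_i$ and $n_i=\sqrt{\bar a_{ii}}/x_i$. From (29) and the Cauchy–Schwarz inequality,

$$LH\le-\frac\gamma2\sum_in_i^2+C\sum_in_i\le C-\frac\gamma4\sum_i\frac{\bar a_{ii}(x)}{x_i^2}. \tag{32}$$

Thus $LH$ is bounded above, while $H\to\infty$ at the boundary. By Khasminskii's test [12, Chapter 3], the diffusion never leaves $X$.

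**Theorem 5.1.** *Assume Q1 and Q2. Take any sequence of equilibria with $\sigma\to0$ and $\bar e_i+(1-\beta)w^i_0\to\bar x_i$, where $\bar x\in X$. Then the processes $\tau\mapsto x_{\lfloor\tau/\sigma^2\rfloor}$ converge in law, on every bounded time interval, to the diffusion with generator $L$ started at $\bar x$.*

*Proof.* We first check that $x_0\to\bar x$. In cases (a) and (b) of Q2, $\eta_i=O(\sigma)$ at all nodes, which suffices. In case (c) with $\gamma>1$, (17) gives $x^i_0\ge\min(\bar e_i,\bar x_i)-o(1)$. Then (20), applied to both agents, gives $\eta_i=O(\sigma)$ at the initial node.

We now use perturbed test functions [15]. Let $G(x,s)$ be smooth in $x$ and put $\Gamma_G=\sum_{k\ge0}P^k(G-\bar G)$, with $P$ acting on $s$. While $x_t$ lies in a fixed compact set, its steps are $O(\sigma)$, so

$$E_t\Gamma_G(x_{t+1},s_{t+1})-\Gamma_G(x_t,s_t)=\bar G(x_t)-G(x_t,s_t)+O(\sigma). \tag{33}$$

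For smooth $f$ take $G=\frac12\sum a_{ik}\partial_i\partial_kf+\sum b_i\partial_if$, so that $\bar G=Lf$. Put $f_t=f(x_t)+\sigma^2\Gamma_G(x_t,s_t)$. Taylor's formula, Theorem 4.1 and (33) give

$$E_tf_{t+1}-f_t=\sigma^2Lf(x_t)+O(\sigma^3). \tag{34}$$

Stop the shares when they leave $\{H<R+1\}$. The stopped processes have increments $O(\sigma)$ with conditional means $O(\sigma^2)$. After rescaling time they are therefore tight, with continuous limit points. By (34), every limit point solves the martingale problem for $L$ until it leaves $\{H<R\}$, and so agrees in law with the diffusion up to that time. The probability that the diffusion leaves this set during a given bounded interval tends to zero as $R\to\infty$. $\square$

Theorem 5.1 does not determine the long run for a fixed $\sigma$. An agent could eventually become so poor that the shocks are large relative to his consumption, and then remain poor. To exclude this we add

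**Q3:** The matrix $\bar a(x)$ has rank $I-1$ for every $x$ in the closure of $X$.

Under Q3, $\bar a_{ii}\ge\kappa$, and (32) gives $LH\le C-\kappa\underline x^{-2}$. An elliptic diffusion on a connected domain with such a Lyapunov function has a unique invariant probability measure [12, Chapters 3, 4]. We denote it by $\rho$. It has a density, and the same inequality gives $\int\underline x^{-2}d\rho<\infty$.

Below, $\operatorname{av}_T$ denotes the average over $0\le t<T$. We repeatedly use the fact that averages of bounded martingale differences tend to zero almost surely.

**Proposition 5.1.** *Assume Q1, Q2′ and Q3. In every equilibrium, almost surely,*

$$\limsup_{T\to\infty}\operatorname{av}_Tv_t^2\le C\sigma^2,\qquad \limsup_{T\to\infty}\operatorname{av}_T(\sigma+\underline x_t)^{-2}\le C. \tag{35}$$

*Proof.* By Proposition 3.1, $\omega\le C\sigma v$ at every node. Put $\ell(g)=\min(\gamma\log g,2)$. Then

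$$g^{-\gamma}-1+\ell(g)\ge\kappa\min(1,|g-1|)^2\qquad\text{for all }g>0 .$$

Since $Em_i-1=O(\sigma v)$, the variables $\ell_{t+1}=\sum_i\ell(x^i_{t+1}/x^i_t)$ satisfy

$$E_t\ell_{t+1}\ge\kappa v_t^2-C\sigma v_t\ge\tfrac12\kappa v_t^2-C\sigma^2 .$$

They are bounded by Proposition 2.2. Also $\sum_{t<T}\ell_{t+1}\le\gamma(H(x_0)-H(x_T))\le\gamma H(x_0)$. The first inequality in (35) follows.

Next we show that a poor agent implies volatility in the near future. We claim that for some fixed $N$

$$\frac\sigma{\sigma+\underline x_t}\le C\max_{k\le N}v_{t,k}. \tag{36}$$

Let $i$ be the poorest agent. By Q3 there are $s,s'$ with $|\zeta_i(x_t,s,s')|\ge\kappa$.

Suppose first that $\varepsilon_t$ is below a small constant $\kappa_1$. Apply (25) at the successor with state $s$. In the transition from there to $s'$, the share of agent $i$ changes by at least $\kappa\sigma/2$. Before the transition this share is at most $\underline x_t+C_1\sigma$. Hence (36) holds, with $k=1$.

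Suppose instead that $\varepsilon_t\ge\kappa_1$. Then $\sigma+C\sum_k\beta_1^kv_{t,k}\ge\kappa_1$. As $v\le1$, the tail of this series beyond a fixed $N$ is negligible. So $\max_{k\le N}v_{t,k}$ is bounded below by a positive constant, and (36) holds again.

Finally, $v_{t,k}^2\le(\min P)^{-k}E_tv_{t+k}^2$. For fixed $k$, the averages of $E_tv^2_{t+k}-v^2_{t+k}$ tend to zero almost surely. Hence (36) and the first inequality in (35) imply the second. $\square$

**Theorem 5.2.** *Assume Q1, Q2′ and Q3. Let $f$ be continuous on the closure of $X$, and let $\epsilon>0$. For all sufficiently small $\sigma$, in every equilibrium and whatever the initial wealth, one has almost surely*

$$\limsup_{T\to\infty}\Big|\operatorname{av}_Tf(x_t)-\int f\,d\rho\Big|<\epsilon, \tag{37}$$

$$\limsup_{T\to\infty}\Big|\operatorname{av}_T\frac{\pi_t}{\sigma^2}-\int\bar\Phi\,d\rho\Big|<\epsilon. \tag{38}$$

*Proof.* Under Q2′ all steps are $O(\sigma)$. So for functions with compact support in $X$, relations (33) and (34) hold at every node.

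Choose a countable family of functions $\psi\in C_c^\infty(X)$ which approximates every such function in $C^2$, with supports in a common compact set. By (34), almost surely, every member of the family satisfies

$$\limsup_{T\to\infty}|\operatorname{av}_TL\psi(x_t)|\le C_\psi\sigma. \tag{39}$$

Suppose that (37) fails for a sequence of equilibria with $\sigma_n\to0$. For each $n$ choose a sample path on which it fails while (35) and (39) hold. The empirical measures of this path have a limit point $\rho_n$ with $|\int f\,d\rho_n-\int f\,d\rho|\ge\epsilon$.

Let $\rho_\infty$ be a limit point of $\rho_n$ on the closed simplex. By (35) it gives no mass to the boundary. By (39), $\int L\psi\,d\rho_\infty=0$ for all $\psi\in C_c^\infty(X)$. By Echeverría's theorem [7, Theorem 4.9.17], a probability measure with this property is the marginal of a stationary solution of the martingale problem for $L$. Hence $\rho_\infty=\rho$, a contradiction.

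To prove (38), take $\chi\in C_c^\infty(X)$ with $0\le\chi\le1$. By (30), (33) and (37), all limit points of $\operatorname{av}_T[\chi(x_t)\pi_t/\sigma^2]$ are close to $\int\chi\bar\Phi\,d\rho$ when $\sigma$ is small. Since $\pi_t\le C\sigma v_t$, (35) and the Cauchy–Schwarz inequality give

$$\limsup_T\operatorname{av}_T\Big[(1-\chi(x_t))\frac{\pi_t}{\sigma^2}\Big]\le C\Big(\limsup_T\operatorname{av}_T(1-\chi(x_t))\Big)^{1/2}.$$

By (37), the right-hand side is small if $\chi=1$ on a large compact set and $\sigma$ is small. Since $\bar\Phi$ is $\rho$-integrable, (38) follows. $\square$

**Corollary 5.1.** *Let $I=2$ and assume Q1, Q2′ and Q3. Write $x=x_1$, $a=\bar a_{11}$ and $k(x)=\sum_s\nu(s)E_s[\zeta_1y(s')]$. Then $\rho$ has density proportional to*

$$\frac{[x(1-x)]^{\gamma+1}}{a(x)}\exp\Big(2\gamma\int^x\frac{k}{a}\Big). \tag{40}$$

*In particular, let the bond be the only asset, let $y_2=-y_1$, and let $y_1$ be nonconstant. Then the hypotheses hold for every $\gamma>0$, the function $a$ is a positive constant, and*

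$$\rho=\mathrm{Beta}(\gamma+2,\gamma+2),\qquad \int\bar\Phi\,d\rho=\gamma(2\gamma+3)a=\frac{2\gamma+3}{2\gamma+2}\,\bar\Phi(\tfrac12). \tag{41}$$

*Proof.* Since $\zeta_2=-\zeta_1$, (29) gives

$$\bar b_1=\frac{\gamma+1}2\,a\Big(\frac1x-\frac1{1-x}\Big)+\gamma k .$$

The invariant density is proportional to $a^{-1}\exp\int2\bar b_1/a$, which is (40).

In the special case $y=0$, so $k=0$, and $h_1=\hat y_1$ does not depend on $x$. The map $f\mapsto\hat f$ is invertible and fixes constants, so $\hat y_1$ is nonconstant and $a>0$. Finally, $\bar\Phi=\gamma(\gamma+1)a/(2x(1-x))$. The mean of $1/(x(1-x))$ under $\mathrm{Beta}(\gamma+2,\gamma+2)$ is $2(2\gamma+3)/(\gamma+1)$, which gives (41). $\square$

For an example with aggregate risk, take two countries with $\bar e_i=\frac12$ which trade only the bond. Let their shocks $y_i(s_t)$ be generated by two independent copies of one chain, with $Py_i=\varrho y_i$, $y_i\ne0$ and $|\varrho|<1$. Put

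$$\mu=\frac{1-\beta}{1-\beta\varrho},\qquad D=\mu+\gamma(1-\mu).$$

Then $h_1=\frac\mu2(y_1-y_2)-D(x-\frac12)y$. Hence $a$ is proportional to $\mu^2+D^2(2x-1)^2$, and $k=-a'/(2D)$. For every $\gamma>0$ the limiting long-run density is therefore proportional to

$$[x(1-x)]^{\gamma+1}\big[\mu^2+D^2(2x-1)^2\big]^{-1-\gamma/D}.$$

## 6. CONCLUDING REMARKS

Theorem 4.1 supports the local method, provided that the expansion is made at the current distribution of wealth. The portfolios, the response to shocks and the precautionary drift are then correct in every equilibrium.

Theorem 5.2 shows that no fixed point of expansion describes the long run. In the setting of (41) the drift vanishes only at $x=\frac12$, the natural candidate for a risky steady state. Yet the long-run variance of the share tends to $1/(8\gamma+20)$ as $\sigma\to0$. The average precautionary effect on the bond price exceeds its value at $\frac12$ by the factor $(2\gamma+3)/(2\gamma+2)$ in the limit, which is $5/4$ for logarithmic utility. The law in (41) does not even depend on the mean incomes $\bar e_i$.

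Three questions are left open.

1. We do not know whether Q2 can be dropped when three or more strongly risk averse agents trade only one-period assets.
2. If only Q2(c) holds and $J\ge1$, Theorems 4.1 and 5.1 apply, but we have not proved Theorem 5.2. Our estimates do not then control the steps at nodes where a share is much smaller than $\sigma$.
3. Existence is proved only for one-period assets and zero initial wealth. Otherwise the theorems describe whatever equilibria exist.

Production, several goods, different preferences and explicit borrowing limits are not treated. With production, the stable path of [4] should govern the aggregate capital stock while the distribution of wealth diffuses. A proof would require a counterpart of Proposition 3.1.

## REFERENCES

1. Beker P. and Chattopadhyay S., *Consumption dynamics in general equilibrium: a characterisation when markets are incomplete*, J. Econom. Theory **145** (2010), 2133–2185.
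2. Bhandari A., Evans D., Golosov M. and Sargent T. J., *Fiscal policy and debt management with incomplete markets*, Quart. J. Econom. **132** (2017), 617–663.
3. Blanchard O. J. and Kahn C. M., *The solution of linear difference models under rational expectations*, Econometrica **48** (1980), 1305–1311.
4. Brunovský P. and Zákopčan M., *Equilibria and stable paths in infinite horizon nonlinear control problems: the linear-quadratic approximation*, Acta Math. Univ. Comenianae **84** (2015), 79–96.
5. Coeurdacier N., Rey H. and Winant P., *The risky steady state*, Amer. Econom. Rev. **101**(3) (2011), 398–401.
6. Devereux M. B. and Sutherland A., *Country portfolios in open economy macro-models*, J. Eur. Econom. Assoc. **9** (2011), 337–369.
7. Ethier S. N. and Kurtz T. G., *Markov Processes: Characterization and Convergence*, Wiley, New York 1986.
8. Jin H. and Judd K. L., *Perturbation methods for general dynamic stochastic models*, working paper, Stanford 2002.
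9. Judd K. L. and Guu S.-M., *Asymptotic methods for asset market equilibrium analysis*, Econom. Theory **18** (2001), 127–157.
10. Kamihigashi T., *A simple proof of the necessity of the transversality condition*, Econom. Theory **20** (2002), 427–433.
11. Katzenberger G. S., *Solutions of a stochastic differential equation forced onto a manifold by a large drift*, Ann. Probab. **19** (1991), 1587–1628.
12. Khasminskii R., *Stochastic Stability of Differential Equations*, 2nd ed., Springer, Heidelberg 2012.
13. Kim J., Kim S., Schaumburg E. and Sims C. A., *Calculating and using second-order accurate solutions of discrete time dynamic equilibrium models*, J. Econom. Dynam. Control **32** (2008), 3397–3414.
14. Kubler F. and Schmedders K., *Recursive equilibria in economies with incomplete markets*, Macroecon. Dynam. **6** (2002), 284–306.
15. Kushner H. J., *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, Cambridge 1984.
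16. Levine D. K. and Zame W. R., *Does market incompleteness matter?*, Econometrica **70** (2002), 1805–1839.
17. Magill M. and Quinzii M., *Infinite horizon incomplete markets*, Econometrica **62** (1994), 853–880.
18. Magill M. and Quinzii M., *Theory of Incomplete Markets*, Vol. 1, MIT Press, Cambridge 1996.
19. Rabitsch K., Stepanchuk S. and Tsyrennikov V., *International portfolios: a comparison of solution methods*, J. Internat. Econom. **97** (2015), 404–422.
20. Samuelson P. A., *The fundamental approximation theorem of portfolio analysis in terms of means, variances and higher moments*, Rev. Econom. Stud. **37** (1970), 537–542.
21. Schmitt-Grohé S. and Uribe M., *Closing small open economy models*, J. Internat. Econom. **61** (2003), 163–185.
22. Tille C. and van Wincoop E., *International capital flows*, J. Internat. Econom. **80** (2010), 157–175.
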